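# A Short Proof of the Failure Conditions of Numerical Integration for Time-optimal Trajectory Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Zhang and Fang gave two conditions which together force the original Numerical Integration (*NI*) method to fail under velocity constraints. This letter proves their theorem without a case analysis and without following the iterations of the method. As in their work, integration is exact and the acceleration bounds satisfy a Lipschitz condition. Here that condition is needed only at zero velocity, with respect to the squared velocity. The proof shows that every curve integrated by *NI* starts on or above the torque-optimal trajectory and stays there. Consequently, none of these curves is admissible where that trajectory violates the velocity limit. A unicycle example in closed form illustrates the result.

*Index Terms:* Time-optimal trajectory planning, Numerical Integration, failure conditions.

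## I. Introduction

Once the geometric path of a robot is fixed, its fastest motion can be sought in the plane of the path coordinate $s$ and the path velocity $\dot s$. Available methods include convex optimization [1], reachability analysis [2] and *NI* [3]–[7]. The original *NI* method [3], [4] handles torque constraints by joining curves of maximum and minimum acceleration, which are integrated from the two endpoints and from switch points. The switch points are classified in [6], and the singular ones are analyzed in [7]. Velocity constraints require changes to the method [8]–[10].

Shen, Zhang and Fang [11, Property 6] proved that the unchanged method fails whenever two conditions hold. First, the torque-optimal trajectory $T$ violates the velocity limit somewhere. Second, the part of the limit curve lowered by the velocity constraints carries no discontinuity or zero-inertia switch point. Their proof is the only one known to us. It distinguishes four ways in which $T$ can cross the limit curve, follows the search for switch points in each, and treats multiple crossings separately. It also relies on three intersection properties of the integrated curves, on a rule that selects among their intersection points, and on the finiteness of the number of switch points.

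The tools used below are classical. The idea that a curve of extreme acceleration is a barrier for feasible trajectories underlies the optimality arguments of [3], [4], the limit curves of [6] and the velocity propagation of [12]. A form of it also appears in Step 3 of the proof in [11]. The squared velocity is used as a variable in [5], [1]. The work [13] analyzes a discretized algorithm using concavity of the acceleration bound in this variable, together with a comparison lemma valid strictly inside the admissible region.

This letter contributes the following two simplifications.

1. Each integrated curve is compared with $T$ directly, from its own initial point (*Property 2*). No crossing patterns, intersection points or finiteness arguments are needed.
2. By concavity, a Lipschitz condition at rest yields this comparison at all velocities (*Property 1*). Zero-inertia switch points, where the usual Lipschitz condition can fail, therefore need no separate treatment.

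Section II fixes the setting, and Section III states both properties and proves the failure theorem. Section IV works out an example, and Section V concludes. The whole proof consists of Section III-B and Appendix A, and it uses no property from [11].

## II. Numerical Integration

### A. Time-optimal Path-constrained Trajectory Planning

The path coordinate ranges over $[0,s_e]$, and the path velocities $\dot s_0,\dot s_e$ at its ends are prescribed. The torque constraints are the componentwise inequalities

$$
\boldsymbol A(s)\ddot s+\boldsymbol B(s)\dot s^2+\boldsymbol C(s)\le \boldsymbol 0, \tag{1}
$$

where $\boldsymbol A(s)$ has entries of both signs. The velocity constraints are $\dot s\le V(s)$. The task is to traverse the path in minimum time.

### B. Notations

We follow [11], except that the acceleration bounds are written as functions of $x=\dot s^2$. A prime denotes $d/ds$, so that $x'=2\ddot s$. A *curve* is a nonnegative function $\dot s=P(s)$ on a closed interval such that $P^2$ is absolutely continuous, for example continuous and piecewise $C^1$. Differential relations are required almost everywhere.

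**$\alpha,\beta$:** The constraints (1) imply $\alpha(s,x)\le\ddot s\le\beta(s,x)$, where

$$
\alpha(s,x)=\max_{i:\,A_i(s)<0}\frac{-B_i(s)x-C_i(s)}{A_i(s)},\qquad
\beta(s,x)=\min_{i:\,A_i(s)>0}\frac{-B_i(s)x-C_i(s)}{A_i(s)}. \tag{2}
$$

**$\alpha$-profile, $\beta$-profile:** A $\beta$-profile is a curve $P$ with $(P^2)'=2\beta(s,P^2)$, integrated forward from its initial point. An $\alpha$-profile is a curve with $(P^2)'=2\alpha(s,P^2)$, integrated backward from its initial point.

**$MVC$, $MVC^*$, $MVC^\dagger$:** The limit curves without and with velocity constraints are

$$
MVC(s)=\min\{\dot s\ge0:\alpha(s,\dot s^2)=\beta(s,\dot s^2)\},\qquad MVC^*=\min(MVC,V). \tag{3}
$$

The part of $MVC^*$ lying strictly below $MVC$ is $MVC^\dagger$. At a discontinuity, a limit curve is assigned the smaller of its value and its lower limit, since a continuous trajectory cannot pass any higher. The *admissible region* lies between the axis $\dot s=0$ and $MVC$.

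**Switch points:** These are points of the limit curve in use, and they have three types. At a *tangent* point, $\alpha=\beta$ and the common direction of the profiles is tangent to the limit curve. At a *discontinuity* point, the limit curve jumps. At a *zero-inertia* point, some $A_i(s)$ vanishes.

**$T$:** This is the trajectory returned by *NI* using $MVC$. We need only that it is feasible:

$$
T(0)=\dot s_0,\qquad T(s_e)=\dot s_e,\qquad T\le MVC, \tag{4}
$$

$$
2\alpha(s,T^2)\le (T^2)'\le 2\beta(s,T^2). \tag{5}
$$

**Lipschitz condition:** The proof in [11] uses a Lipschitz condition throughout the admissible region below $MVC$ (see Appendix A there). We assume one only on the bottom edge of this region. The slopes $d\dot s/ds$ are undefined on that edge, so the condition is stated in the variable $x$: there is a constant $L$ such that the right derivatives satisfy

$$
|\partial_x\alpha(s,0)|\le L,\qquad |\partial_x\beta(s,0)|\le L\qquad\text{for almost every } s. \tag{L}
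$$

Condition (L) is automatic in the usual setting, where the coefficients are piecewise continuous and the torques can be kept strictly within their bounds at $\dot s=0$. Appendix B gives the precise statement and its proof.

### C. Numerical Integration Algorithm

Given a limit curve, either $MVC$ or $MVC^*$, the method has three procedures. As in [11], the integration is exact.

**NI-1.** Integrate a $\beta$-profile from $(0,\dot s_0)$. If it reaches the limit curve, continue with NI-2. If it reaches $s=s_e$, continue with NI-3. If it falls to $\dot s=0$, report failure.

**NI-2.** Move forward along the limit curve to the next switch point, or continue with NI-3 if there is none. From that point, integrate an $\alpha$-profile until it meets an earlier $\beta$-profile. From the same point, integrate a new $\beta$-profile with the stopping rules of NI-1.

**NI-3.** Integrate an $\alpha$-profile from $(s_e,\dot s_e)$ until it meets an earlier $\beta$-profile.

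The method succeeds only if pieces of these profiles form a trajectory over all of $[0,s_e]$ that nowhere exceeds the limit curve.

## III. Properties

*Property 1* is a comparison statement for a single profile and is proven in Appendix A. *Property 2* is the failure theorem of [11].

### A. Property of $\alpha$-profiles and $\beta$-profiles

**Property 1.** *Assume (L), and let the curve $T$ satisfy (5) on $[0,s_e]$. An $\alpha$-profile or $\beta$-profile whose initial point is on or above $T$ lies on or above $T$ wherever it is defined.*

*Remark 1.* The axis $\dot s=0$ matters only for profiles that start at rest. If an admissible profile satisfies $P^2>c>0$, Appendix A applies unchanged with a Lipschitz bound on the interior line $x=c$ in place of (L). A profile that merely ends at rest is then covered by continuity.

For a start at rest, some condition is needed even to define *NI*. For example, the constraints $|\ddot s|\le1$ and $2s\ddot s\le\dot s^2$ violate (L), and every line $x=\lambda s$ with $0<\lambda\le2$ is a $\beta$-profile from the origin. $\square$

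### B. Property of NI with Kinematic Constraints

**Property 2** ([11, Property 6]). *In the setting of Section II, including (L), suppose that*

- *$C_1$: $MVC^*(s^*)<T(s^*)$ for some $s^*\in[0,s_e]$;*
- *$C_2$: $MVC^\dagger$ contains no discontinuity or zero-inertia switch point.*

*Then NI using $MVC^*$ does not produce a feasible trajectory. More precisely, at every $s^*$ as in $C_1$, none of its profiles has a point on or below $MVC^*$.*

*Proof.* No switch point of $MVC^*$ lies strictly below $MVC$. For discontinuity and zero-inertia points this is $C_2$. At a tangent point $\alpha=\beta$, and by (3) this equality does not occur below $MVC$.

Every profile $P$ integrated by *NI* starts at a switch point, at $(0,\dot s_0)$, or at $(s_e,\dot s_e)$. By (4), all these points are on or above $T$. *Property 1* therefore gives $P\ge T$ wherever $P$ is defined.

Hence each profile is either undefined at $s^*$ or satisfies

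$$
P(s^*)\ge T(s^*)>MVC^*(s^*).
$$

No feasible trajectory over $[0,s_e]$ can be assembled from such profiles. $\blacksquare$

*Remark 2.* The number and order of the switch points play no role. The conclusion thus also holds for variants that keep integrating after a failed connection, such as the run-and-test algorithm of [11]. Moreover, $T$ may be any curve satisfying (4) and (5), and $C_2$ may be weakened to the requirement that no switch point used by *NI* lies strictly below $T$. $\square$

## IV. Analytical Results

The following example is solved in closed form. It illustrates the properties and is not part of their proof.

### A. Model

A unicycle moves from rest to rest along a clothoid with $s_e=2$ and curvature $\kappa=s-1$. Its angular velocity is $\omega=\kappa\dot s$. In normalized units, the constraints are

$$
|\ddot s|\le1,\qquad |\dot\omega|=|\kappa\ddot s+x|\le1,\qquad \dot s\le2,\qquad|\omega|\le\omega_{\max}.
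$$

Formula (2) gives

$$
\begin{aligned}
\kappa<0:&\quad \alpha=\max\{-1,(1-x)/\kappa\}, &&\beta=1,\\
\kappa>0:&\quad \alpha=-1, &&\beta=\min\{1,(1-x)/\kappa\}.
\end{aligned}
$$

Thus (L) holds with $L=0$, and

$$
MVC^2=1+|\kappa|,\qquad V=\min\{2,\ \omega_{\max}/|\kappa|\}.
$$

The only switch point is the zero-inertia point $(1,1)$. It is not on $MVC^\dagger$, so $C_2$ holds for every $\omega_{\max}>0$. Near this point the slope $-1/\kappa$ of the bounds with respect to $x$ is unbounded. The usual Lipschitz condition fails there, but *Property 1* still applies.

Using $MVC$, the method integrates $x=2s$ from the start, $x=1$ in both directions from the switch point, and $x=4-2s$ from the end. It returns

$$
T^2=\min\{2s,\ 1,\ 4-2s\}.
$$

### B. Results

*Case 1: $\omega_{\max}=1.2$.* Here $V^2\ge1.44$, so $C_1$ does not hold. The four profiles satisfy $x\le4/3$ up to their stopping points and never reach $V$. Hence *NI* using $MVC^*$ returns $T$.

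*Case 2: $\omega_{\max}=0.5$.* Now $T>MVC^*$ exactly when $4\kappa^2T^2>1$, that is, when

$$
\tfrac12<|\kappa|<\rho,\qquad \rho=\tfrac{1+\sqrt5}{4}.
$$

*Property 2* shows that no admissible piece of a profile lies over $(1-\rho,\tfrac12)$ or $(\tfrac32,1+\rho)$. Direct integration agrees. The first $\beta$-profile reaches $V$ at $s=1-\rho$, while the $\alpha$-profile from the switch point reaches $V$ at $s=\tfrac12$. The second gap is the mirror image of the first.

## V. Conclusion

Under a Lipschitz condition at rest, the failure theorem of [11] follows from one comparison. Condition $C_2$ places the initial point of every profile on or above $T$, and the profile then remains on or above $T$. Condition $C_1$ supplies a path coordinate at which all such profiles are inadmissible. The same argument shows that the uncovered part of the path contains every coordinate where $T$ exceeds the velocity limit.

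## Appendix

### A. Proof of Property 1

By (2), $\beta(s,\cdot)$ is a minimum of affine functions and hence concave, so none of its slopes on $x\ge0$ exceeds its slope at $x=0$. Likewise $\alpha(s,\cdot)$ is convex, so none of its slopes is smaller than its slope at $x=0$. Condition (L) therefore gives, for almost every $s$ and all $y\ge x\ge0$,

$$
\beta(s,y)-\beta(s,x)\le L(y-x),\qquad \alpha(s,y)-\alpha(s,x)\ge-L(y-x). \tag{6}
$$

The rest is Gronwall's argument. Let the profile $P$ start at $s=\sigma$, and put $w=T^2-P^2$, so that $w(\sigma)\le0$. Suppose that $w(b)>0$ for some $b$. Among the zeros of $w$ in the closed interval between $\sigma$ and $b$, let $a$ be the one nearest to $b$. Then $w>0$ strictly between $a$ and $b$.

If $P$ is a $\beta$-profile, then $a<b$. On $(a,b)$, (5) and (6) give

$$
w'\le2\beta(s,T^2)-2\beta(s,P^2)\le2Lw .
$$

Thus $e^{-2Ls}w$ is nonincreasing on $[a,b]$, which contradicts $w(a)=0<w(b)$.

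If $P$ is an $\alpha$-profile, then $b<a$. On $(b,a)$, (5) and (6) give

$$
w'\ge2\alpha(s,T^2)-2\alpha(s,P^2)\ge-2Lw .
$$

Thus $e^{2Ls}w$ is nondecreasing on $[b,a]$, which contradicts $w(b)>0=w(a)$. $\blacksquare$

### B. Verification of the Lipschitz Condition

This appendix checks the standing assumption and is not used in the proofs above. Suppose that $[0,s_e]$ splits into finitely many closed intervals, on each of which the following hold, with one-sided limits used at the ends:

- $\boldsymbol A,\boldsymbol B,\boldsymbol C$ are continuous, and $\boldsymbol A(s)$ has entries of both signs;
- for every $s$, some acceleration $u$ satisfies $\boldsymbol A(s)u+\boldsymbol C(s)<\boldsymbol 0$.

Then (L) holds.

*Proof.* By compactness, it suffices to work near one point of one interval. Fix a suitable $u$ at that point. By continuity, there is $\delta>0$ with $A_iu+C_i\le-\delta$ nearby for all $i$. One row that keeps $A_i>0$ and one that keeps $A_i<0$ provide a constant $K>0$ with $\beta(s,0)-u\le K$ and $u-\alpha(s,0)\le K$ nearby.

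Let $\gamma$ be $\alpha$ or $\beta$. Then $\partial_x\gamma(s,0)=-B_i/A_i$ for some row $i$ that attains $\gamma(s,0)$ in (2). This row satisfies $A_i\gamma(s,0)+C_i=0$, so

$$
\delta\le A_i\,(\gamma(s,0)-u)\le K|A_i| .
$$

Hence $|\partial_x\gamma(s,0)|\le K|B_i|/\delta$, which is bounded. $\blacksquare$
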